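\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\graph}{graph}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{example}[lemma]{Example}
\newtheorem{hypothesis}{Hypothesis}
\renewcommand*{\thehypothesis}{\Alph{hypothesis}}

\begin{document}

\title{A short convergence proof for the inflated Euler scheme with state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Rieger's convergence theorem for the inflated Euler scheme, which concerns
differential inclusions with a Lipschitz right-hand side with convex compact values, a compact initial set
and state constraints with closed graph.
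One elementary estimate, valid for exact and numerical trajectories alike, yields the a-priori bounds,
the consistency of the scheme and the identification of its limits.
No weak convergence is needed, and the schemes with and without spatial discretization are treated at once.
\end{abstract}

\section{Introduction}

The Euler scheme for Lipschitz differential inclusions is well understood as long as the state is unconstrained,
see the survey \cite{DL}.
With state constraints, error estimates were obtained in \cite{BCL} under compatibility conditions between the
dynamics and the constraints. Without such conditions, the scheme may have no feasible trajectory at all.

A remedy is to inflate every Euler step by a small ball.
This device was used in \cite{SP} for the computation of viability kernels.

In \cite{Rieger}, Rieger proved that the solution sets of the inflated scheme converge to the exact solution sets
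in Hausdorff distance, and that they are eventually empty for every time horizon beyond the exact life span.
He assumes only that the right-hand side is Lipschitz with convex compact values, that the constraints have closed graph,
that the initial set is compact, and that a feasible solution exists for some positive time.
The result persists on spatial nets whose mesh is small compared with the step-size, if the inflation and
the constraints are adjusted to the mesh.
These statements, Corollary 4 and Propositions 6--9 of \cite{Rieger}, form the main theorem of that paper.

The only proof we know is the original one. It consists of separate a-priori bounds for exact and numerical trajectories,
a local error estimate obtained by integrating metric projections, and a compactness lemma.
The latter rests on weak compactness of the derivatives in $L^1$ and on the convergence theorem
\cite[Theorem 1.4.1]{AC}, and its assumptions are checked for each of the two schemes.

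\medskip

The point of the present note is that the local error estimate can do all of this work.
We prove it for two arbitrary times instead of two consecutive grid points, and for Euler polygons as well as exact solutions.
It then says that every chord of a trajectory issuing from a node is itself an inflated Euler step.
For exact solutions, this is the consistency of the scheme.
For Euler polygons, it is an inequality without derivatives, so it survives a uniform limit,
and shrinking the chord shows that the limit is a solution.
The a-priori bounds come from the first line of its proof.

The ingredients are not new.
Describing solutions by their difference quotients goes back to the paratingent and contingent equations of
\cite{Zaremba} and \cite{Wazewski}.
Averaging derivatives in a convex set is the way in which limits of approximate solutions are identified in
\cite[\S7]{Filippov}.
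For equations driven by rough paths, Davie \cite[Definition 2.1 and Lemma 2.4]{Davie} defines solutions by a two-point
Euler estimate and constructs them by proving this estimate for the discrete scheme.
Inserting the argument of \cite{Filippov} into \cite{Rieger} would remove the weak topology, but it would leave the
a-priori bounds, the local error and the closure property as three separate matters.
Our contribution is their reduction to a single short lemma.

\medskip

Section \ref{sec:setting} contains the hypotheses and a scheme which includes both schemes of \cite{Rieger}.
The complete proof is given in Sections \ref{sec:aux} and \ref{sec:scheme}, and in Section \ref{sec:special}
we read off the statements of \cite{Rieger}.
The argument needs only half of the quadratic inflation term used there.
The examples in Section \ref{sec:examples} show that this factor cannot be lowered and that the hypotheses imply
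no rate of convergence.
We do not discuss the supplementary error estimate in \cite[Section 7]{Rieger}, which assumes an additional stability property.

\section{Setting and notation}\label{sec:setting}

We write $\|\cdot\|$ for the Euclidean norm on $\R^d$ and $B$ for its closed unit ball.
For $K\subset\R^d$, we put $\|K\|:=\sup_{w\in K}\|w\|$ and $\dist(v,K):=\inf_{w\in K}\|v-w\|$,
with $\dist(v,\emptyset)=\infty$.

Let $T>0$, $F:[0,T]\times\R^d\rightrightarrows\R^d$, $A:[0,T]\rightrightarrows\R^d$ and $X_0\subset\R^d$ be given.
For $\tau\in(0,T]$, let $S(\tau)$ be the set of all absolutely continuous $x:[0,\tau]\to\R^d$ with
\[
\dot x(t)\in F(t,x(t))\ \text{a.e.},\qquad x(0)\in X_0,\qquad x(t)\in A(t)\ \text{for all}\ t\in[0,\tau].
\]
The following assumptions are those of \cite{Rieger}, and they are in force throughout.

\begin{hypothesis}\label{hyp:data}
The data have the following properties.
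\begin{itemize}
\item[(1)] The values of $F$ are nonempty, convex and compact, and there is $L>0$ such that
\[F(t,x)\subset F(t',x')+L(|t-t'|+\|x-x'\|)B\]
for all $t,t'\in[0,T]$ and $x,x'\in\R^d$.
\item[(2)] The set $\graph(A)=\{(t,x):t\in[0,T],\ x\in A(t)\}$ is closed.
\item[(3)] The set $X_0$ is compact, and $S(\tau)\neq\emptyset$ for some $\tau\in(0,T]$.
\end{itemize}
\end{hypothesis}

By (A3), the life span $\tau^*:=\sup\{\tau\in(0,T]:S(\tau)\neq\emptyset\}$ is well-defined and positive.
By (A1), the residual
\[\rho(t,x,v):=\dist(v,F(t,x))\]
is convex in $v$, vanishes precisely if $v\in F(t,x)$, and satisfies
\begin{equation}\label{lip}
|\rho(t,x,v)-\rho(t',x',v')|\le L|t-t'|+L\|x-x'\|+\|v-v'\|.
\end{equation}

For $N\in\N=\{1,2,\ldots\}$, let $h_N:=T/N$ and $t_{N,n}:=nh_N$.
The scheme depends on an inflation $\beta_N\ge0$, a tolerance $\delta_N\ge0$ and a net $\Delta_N\subset\R^d$,
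which may be all of $\R^d$.
For $\tau\in(0,T]$ and $\nu=\lfloor\tau/h_N\rfloor$, let $S_N(\tau)$ be the set of all sequences
$(y_n)_{n=0}^{\nu}$ in $\Delta_N$ with
\begin{align}
&y_{n+1}\in y_n+h_NF(t_{N,n},y_n)+\beta_NB &&\text{for}\ 0\le n<\nu,\label{step}\\
&\dist(y_0,X_0)\le\delta_N,\quad\dist(y_n,A(t_{N,n}))\le\delta_N &&\text{for}\ 0\le n\le\nu.\label{feas}
\end{align}
In terms of the residual, inclusion \eqref{step} reads
\begin{equation}\label{step:res}
\rho\Big(t_{N,n},y_n,\frac{y_{n+1}-y_n}{h_N}\Big)\le\frac{\beta_N}{h_N}.
\end{equation}

We fix a number $P\ge0$ such that $\|\dot x\|\le P$ a.e.\ for all $x\in S(\tau)$ and all $\tau\in(0,T]$.
Lemma \ref{lem:chord}(a), which uses only (A1), will show that every
\begin{equation}\label{P}
P\ge e^{LT}(m+1)-1,\qquad m:=\sup_{x\in X_0}\|F(0,x)\|<\infty,
\end{equation}
is such a number. In Sections \ref{sec:aux} and \ref{sec:scheme}, the parameters of the scheme are restricted as follows.

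\begin{hypothesis}\label{hyp:scheme}
The nets and parameters have the following properties.
\begin{itemize}
\item[(1)] We have $\Delta_N+\delta_NB=\R^d$.
\item[(2)] We have $\beta_N\ge\frac12L(P+1)h_N^2+(2+Lh_N)\delta_N$.
\item[(3)] We have $\beta_N/h_N\to0$ as $N\to\infty$.
\end{itemize}
\end{hypothesis}

Note that (B2) and (B3) imply $\delta_N\to0$.

Besides the calculus of absolutely continuous functions, we use two textbook facts.
The first is Jensen's inequality: a convex function on $\R^d$, evaluated at the mean of an integrable map,
is at most the mean of its values along that map.
The second is the Arzel\`a--Ascoli theorem: a sequence of $Q$-Lipschitz functions $[0,T]\to\R^d$ with bounded initial values
has a subsequence which converges uniformly to a $Q$-Lipschitz function.

\section{Auxiliary results}\label{sec:aux}

An Euler polygon evaluates $F$ at the most recent grid point, and an exact solution evaluates it at the current time.
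The following lemma covers both cases by admitting a whole interval as a grid.

\begin{lemma}\label{lem:chord}
Let $\tau\in(0,T]$, let $G$ be either $[0,\tau]$ or a finite subset of $[0,\tau]$ containing $0$, and write
$[r]:=\max(G\cap[0,r])$.
Let $\eps\ge0$, and let $x:[0,\tau]\to\R^d$ be absolutely continuous with
\[\rho([r],x([r]),\dot x(r))\le\eps\quad\text{for almost every}\ r\in[0,\tau].\]
\begin{itemize}
\item[(a)] We have $1+\|\dot x\|\le e^{LT}(1+\eps+\|F(0,x(0))\|)$ almost everywhere.
\item[(b)] If $\|\dot x\|\le Q$ almost everywhere, then for all $s\in G$ and $t\in(s,\tau]$,
\[\rho\Big(s,x(s),\frac{x(t)-x(s)}{t-s}\Big)\le\eps+\tfrac12L(Q+1)(t-s).\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $s\in G$. Since $s\le[r]\le r$ for $r\in(s,\tau)$, estimate \eqref{lip} gives
\begin{equation}\label{key}
\rho(s,x(s),\dot x(r))\le\eps+L\int_s^r(1+\|\dot x(\theta)\|)\,d\theta
\quad\text{for a.e.}\ r\in(s,\tau).
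\end{equation}
For $s=0$, this implies
\[1+\|\dot x(r)\|\le u(r):=1+\eps+\|F(0,x(0))\|+L\int_0^r(1+\|\dot x(\theta)\|)\,d\theta.\]
Hence $\dot u\le Lu$ a.e., so that $e^{-Lr}u(r)\le u(0)$, which proves (a).

The quotient in (b) is the mean of $\dot x$ over $(s,t)$.
By Jensen's inequality and \eqref{key}, its residual is at most the mean of $\eps+L(Q+1)(r-s)$ over $r\in(s,t)$,
which proves (b).
\end{proof}

The inequality in (b) contains only values of $x$, and therefore it passes to uniform limits.

\begin{lemma}\label{lem:limit}
Let $\tau\in(0,T]$. For $N$ in an infinite subset of $\N$, let $\tau_N\in(0,\tau]$ and
$y_N=(y_{N,n})_n\in S_N(\tau_N)$, and suppose that $\tau_N\to\tau$.
Then there is $x\in S(\tau)$ such that, along a subsequence,
\[\max_{0\le n\le\lfloor\tau_N/h_N\rfloor}\|y_{N,n}-x(t_{N,n})\|\to0.\]
\end{lemma}

\begin{proof}
Continue $y_N$ up to time $T$ by ordinary Euler steps, ignoring the constraints and the net, and interpolate linearly.
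By \eqref{step:res}, Lemma \ref{lem:chord} applies to the resulting polygon $y_N:[0,T]\to\R^d$ with
$G=\{t_{N,0},\ldots,t_{N,N}\}$ and $\eps=\beta_N/h_N$.
The sequences $\beta_N/h_N$ and $y_N(0)$ are bounded, and by (A1), so is $\|F(0,y_N(0))\|$.
By part (a), the polygons thus have a common Lipschitz constant $Q$, and a subsequence converges uniformly to a Lipschitz
function $x:[0,T]\to\R^d$.

Fix $s\in[0,\tau]$, and let $s_N$ be the largest grid point not exceeding $\min\{s,\tau_N\}$.
Then $(s_N,y_N(s_N))\to(s,x(s))$.
As $\delta_N\to0$ and the sets $X_0$ and $\graph(A)$ are closed, condition \eqref{feas} yields $x(0)\in X_0$ and $x(s)\in A(s)$.
For $t\in(s,T]$, apply part (b) to $y_N$ and the times $s_N<t$, and let $N\to\infty$.
By (B3) and continuity of $\rho$, we obtain
\[\rho\Big(s,x(s),\frac{x(t)-x(s)}{t-s}\Big)\le\tfrac12L(Q+1)(t-s).\]
For almost every $s\in(0,\tau)$, the derivative $\dot x(s)$ exists, and $t\downarrow s$ gives $\rho(s,x(s),\dot x(s))=0$.
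Hence the restriction of $x$ to $[0,\tau]$ belongs to $S(\tau)$.
\end{proof}

\section{The inflated Euler scheme}\label{sec:scheme}

The three statements of this section, valid under Hypotheses \ref{hyp:data} and \ref{hyp:scheme}, make up the convergence theorem.
The first one says that rounding an exact solution to the net produces a numerical trajectory.
It bounds the Hausdorff semidistance from $S(\tau)$ to $S_N(\tau)$, measured at the grid points, by $\delta_N$.

\begin{proposition}\label{prop:lower}
For all $\tau\in(0,T]$, $x\in S(\tau)$ and $N\in\N$, there is $y\in S_N(\tau)$ with
\[\|y_n-x(t_{N,n})\|\le\delta_N\quad\text{for}\ 0\le n\le\lfloor\tau/h_N\rfloor.\]
\end{proposition}

\begin{proof}
By (B1), there are points $y_n\in\Delta_N$ with $\|y_n-x(t_{N,n})\|\le\delta_N$. They satisfy \eqref{feas}, because $x\in S(\tau)$.
Estimate \eqref{lip} and Lemma \ref{lem:chord}(b) with $G=[0,\tau]$, $\eps=0$ and $Q=P$ give
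\[\rho\Big(t_{N,n},y_n,\frac{y_{n+1}-y_n}{h_N}\Big)\le\tfrac12L(P+1)h_N+L\delta_N+\frac{2\delta_N}{h_N},\]
and \eqref{step:res} follows from (B2).
\end{proof}

In combination with Lemma \ref{lem:limit}, this shows that the life span is attained.

\begin{corollary}\label{cor:life}
We have $S(\tau)\neq\emptyset$ for all $\tau\in(0,\tau^*]$.
\end{corollary}

\begin{proof}
Choose $\tau_N\in(0,\tau^*]$ with $\tau_N\to\tau^*$ and $S(\tau_N)\neq\emptyset$.
Then $S_N(\tau_N)\neq\emptyset$ by Proposition \ref{prop:lower}, and $S(\tau^*)\neq\emptyset$ by Lemma \ref{lem:limit}.
For smaller $\tau$, restrict an element of $S(\tau^*)$.
\end{proof}

It remains to treat the opposite semidistance and the horizons beyond $\tau^*$.

\begin{proposition}\label{prop:upper}
If $\tau\in(0,\tau^*]$, then
\begin{equation}\label{error}
\sup_{y\in S_N(\tau)}\ \inf_{x\in S(\tau)}\ \max_{0\le n\le\lfloor\tau/h_N\rfloor}\|y_n-x(t_{N,n})\|\to0
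\quad\text{as}\ N\to\infty.
\end{equation}
If $\tau\in(\tau^*,T]$, then $S_N(\tau)=\emptyset$ for all sufficiently large $N$.
\end{proposition}

\begin{proof}
For $\tau\le\tau^*$, the sets in \eqref{error} are nonempty by Corollary \ref{cor:life} and Proposition \ref{prop:lower}.
If \eqref{error} fails, there are $\eta>0$ and, for infinitely many $N$, trajectories $y_N\in S_N(\tau)$ with
$\max_n\|y_{N,n}-x(t_{N,n})\|>\eta$ for every $x\in S(\tau)$.
This contradicts Lemma \ref{lem:limit} with $\tau_N=\tau$.

If $S_N(\tau)\neq\emptyset$ for infinitely many $N$, the same lemma gives $S(\tau)\neq\emptyset$, and hence $\tau\le\tau^*$.
\end{proof}

\section{The space-continuous and the space-discrete scheme}\label{sec:special}

We check that the results of \cite{Rieger} are contained in the above.
The constant called $P$ there is defined as $L(T+R)+m$ with a radius $R\ge\frac1Le^{LT}(m+1)$.
It satisfies \eqref{P}, so we may take it as our $P$.

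The space-continuous scheme of \cite[Section 4]{Rieger} is given by
\[\Delta_N=\R^d,\qquad\delta_N=0,\qquad\beta_N=L(P+1)h_N^2.\]
Hypothesis \ref{hyp:scheme} holds, and Propositions \ref{prop:lower} and \ref{prop:upper} become Propositions 6 and 7
of \cite{Rieger}.
Since this choice is always available, Corollary \ref{cor:life} holds under Hypothesis \ref{hyp:data} alone,
which is Corollary 4 of \cite{Rieger}.

The space-discrete scheme of \cite[Section 5]{Rieger} uses nets with property (B1) and
\[\delta_N/h_N\to0,\qquad\beta_N=L(P+1)h_N^2+(2+Lh_N)\delta_N.\]
Again Hypothesis \ref{hyp:scheme} holds, and Propositions \ref{prop:lower} and \ref{prop:upper} become Propositions 8 and 9
of \cite{Rieger}.

\section{Two examples}\label{sec:examples}

The examples below are not needed for the proof. In both of them, $d=1$, $\Delta_N=\R$ and $\delta_N=0$.
The first one shows that the factor $\frac12$ in (B2) cannot be replaced by a smaller constant.

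\begin{example}
Let $F(t,x)=\{t+x\}$, $X_0=\{0\}$ and $A(t)=\{\xi(t)\}$ with $\xi(t)=e^t-1-t$.
Then $S(T)=\{\xi\}$, and we may take $L=1$ and $P=e^T-1$.
The only candidate for an element of $S_N(T)$ is $(\xi(t_{N,n}))_n$. By Taylor's theorem, the defect of its last step is
\[\xi(T)-\xi(T-h_N)-h_N\dot\xi(T-h_N)=\big(\tfrac12L(P+1)+o(1)\big)h_N^2.\]
If $\beta_N=cL(P+1)h_N^2$ with $0\le c<\frac12$, then $S_N(T)=\emptyset$ for all large $N$.
\end{example}

The second one shows that the convergence in \eqref{error} can be arbitrarily slow.

\begin{example}
Let $(a_N)_N\subset(0,1]$ tend to zero, and let $F(t,x)=\{0\}$, $X_0=[0,1]$ and
\[\graph(A)=([0,T]\times\{0\})\cup\{(t_{N,n},a_N):N\in\N,\ 0\le n\le N\}.\]
Only finitely many points of this set lie above any positive level.
Hence it is closed, and as exact solutions are constant, $S(\tau)$ consists of the zero function for every $\tau\in(0,T]$.
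The constant sequence $y_n=a_N$ belongs to $S_N(\tau)$, so the quantity in \eqref{error} is at least $a_N$.
\end{example}

\section{Conclusion}

The convergence theorem of \cite{Rieger} follows from inequality \eqref{key} and one application of the
Arzel\`a--Ascoli theorem.
Started at time zero, this inequality bounds the velocities. Averaged over one step of an exact solution, it determines
the inflation, and averaged over many steps of an Euler polygon, it identifies the limit.
By the second example, a rate of convergence requires more than Hypothesis \ref{hyp:data}.
The question raised in \cite{Rieger}, which weak additional conditions give such a rate, is not addressed here.

\begin{thebibliography}{9}

\bibitem{AC}
J.-P. Aubin and A.~Cellina.
\newblock {\em Differential Inclusions}.
\newblock Springer-Verlag, Berlin, 1984.

\bibitem{BCL}
R.~Baier, I.A. Chahma, and F.~Lempio.
\newblock Stability and convergence of Euler's method for state-constrained differential inclusions.
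\newblock {\em SIAM J. Optim.}, 18(3):1004--1026, 2007.

\bibitem{Davie}
A.M. Davie.
\newblock Differential equations driven by rough paths: an approach via discrete approximation.
\newblock arXiv:0710.0772, 2007.

\bibitem{DL}
A.~Dontchev and F.~Lempio.
\newblock Difference methods for differential inclusions: a survey.
\newblock {\em SIAM Rev.}, 34(2):263--294, 1992.

\bibitem{Filippov}
A.F. Filippov.
\newblock {\em Differential Equations with Discontinuous Righthand Sides}.
\newblock Kluwer, Dordrecht, 1988.

\bibitem{Rieger}
J.~Rieger.
\newblock The Euler scheme for state constrained ordinary differential inclusions.
\newblock arXiv:1506.01912, 2015.

\bibitem{SP}
P.~Saint-Pierre.
\newblock Approximation of the viability kernel.
\newblock {\em Appl. Math. Optim.}, 29:187--209, 1994.

\bibitem{Wazewski}
T.~Wa\.zewski.
\newblock Sur une condition \'equivalente \`a l'\'equation au contingent.
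\newblock {\em Bull. Acad. Polon. Sci. S\'er. Sci. Math. Astronom. Phys.}, 9:865--867, 1961.

\bibitem{Zaremba}
S.K. Zaremba.
\newblock Sur les \'equations au paratingent.
\newblock {\em Bull. Sci. Math.}, 60:139--160, 1936.

\end{thebibliography}

\end{document}
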